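\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Lbb}{\mathbb{L}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\tran}{^{\mathsf{T}}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dis}{dis}
\DeclareMathOperator{\Arg}{Arg}

\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}

\title{Nonlinear ICA for Rough Spatial Data\\ without the Curse of Dimensionality}
\author{Claude}
\date{Autonomous unpublished manuscript}

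\begin{document}
\maketitle

\begin{abstract}
Identifiability theorems for nonlinear ICA say when the latent components are determined by the data distribution, but not how much data is needed to find them. If the mixing function is only assumed to be smooth, one expects a cost exponential in the number $N$ of components. We show that spatial data can avoid this cost. Our components are stationary, non-differentiable Gaussian or $t$-processes on a $d$-dimensional domain, with Hurst exponents close to a common value $H$. The mixing is an arbitrary well-conditioned $C^\beta$ map, $1<\beta\le 3$. If the kernels are distinct at short lags and $d+2\beta H>2$, we recover the components of a single noisy image to accuracy $\eta$, with a number of pixels and a running time polynomial in $N$, $1/\eta$, the data dimension and the constants in the assumptions. The inequality always holds when $d\ge2$. Neither condition can be dropped. For time series with $2\beta H<1$ and spectra bounded below by a power law, the minimax error for large $N$ is at least of order $n^{-C/N}$ in the total recording time $n$, even if the Jacobian of the mixing is revealed at every instant. The same bound holds for $n$ images in any dimension if two kernels are equal, even for $t$-processes, which are identifiable. For Mat\'ern kernels in our class with $d\le3$, these results settle every case except the boundary $d=1$, $2\beta H=1$.
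\end{abstract}

\section{INTRODUCTION}

Nonlinear independent component analysis (ICA) seeks the independent latent variables behind data generated by an unknown nonlinear map. Without further structure the problem has infinitely many solutions \citep{HP99}. It becomes identifiable when the components have temporal dependencies \citep{HM17}, are modulated by an auxiliary variable \citep{Khem20}, or have dependencies over a general index set \citep{Halva21}. For spatial data, \citet{Halva24} proposed $t$-process components (tp-NICA), with Gaussian processes as a limiting case (gp-NICA). Their work moves from one-dimensional to higher-dimensional index sets, and it uses non-Gaussianity to make components with equal kernels identifiable.

These theorems assume that the distribution of the data is known. To explain why features can be learned, one also needs the required amount of data to be moderate, and there is reason to doubt that it is. The mixing function is an arbitrary smooth function of $N$ variables. Estimating such a function to accuracy $\eta$ takes $\eta^{-\Omega(N)}$ samples even in supervised regression \citep{Stone82}. Existing finite-sample bounds for nonlinear ICA are stated in terms of the complexity of a class of networks \citep{LF22,Jiang26}, so they do not remove this difficulty for general smooth mixing. Does spatial structure help with it? Does the non-Gaussianity of the $t$-process help?

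Our first contribution is an algorithm that recovers the components of one image with polynomially many pixels and in polynomial time (Theorem~\ref{theo:upper}). It applies to rough components of similar regularity whose kernels differ at short lags, to every well-conditioned $C^\beta$ mixing function, and to noise of unknown law that need not have any moments. The algorithm never estimates the mixing function on the whole latent space. It estimates the Jacobian at the points that the image visits, and integrates. To our knowledge, this is the first guarantee for nonlinear ICA over a full smoothness class that is polynomial in the number of components.

Our second contribution is a separation between space and time. With $H$ the Hurst exponent of the components and $d$ the dimension of the index set, the algorithm works when
\begin{equation}\label{eq:threshold}
d+2\beta H>2 .
\end{equation}
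This is no restriction for images, but for time series it requires $H>1/(2\beta)$. We prove that the threshold belongs to the problem itself. Below it, under a mild condition on the spectra, every estimator suffers from the curse of dimensionality, even with continuous noise-free recordings and exact Jacobians (Theorem~\ref{theo:time}). Two points of an image are joined by many paths, over which integration errors average out. Two points of a time series are joined by one.

Our third contribution concerns the $t$-process. If two components have the same kernel, the curse of dimensionality returns for every $d$ and all degrees of freedom in $[1,\infty]$ (Theorem~\ref{theo:equal}). Thus, for rough kernels and general smooth mixing, the additional identifiability of tp-NICA over gp-NICA cannot be exploited with polynomially many images.

\section{BACKGROUND}

We first explain how recovery is measured and recall the latent processes.

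\subsection{Identifiability and Recovery Error}

Components are identifiable at best up to a permutation and coordinate-wise invertible transformations. A lower bound is meaningful only for a loss that ignores these indeterminacies, so we compare ranks. Let $\Lbb=[0,1]^d$.

\begin{Definition}[Rank loss]
For measurable $a,b:\Lbb\to\R$, let
\[
\dis(a,b)=\min_{\epsilon=\pm1}\ \mathrm{vol}\big\{(l,l')\in\Lbb^2:\ \sgn(a_l-a_{l'})\ne\epsilon\,\sgn(b_l-b_{l'})\big\}.
\]
For $s,\hat s:\Lbb\to\R^N$, let $\Lcal(s,\hat s)=\min_\pi\max_i\dis(s^{(i)},\hat s^{(\pi(i))})$, where $\pi$ ranges over permutations.
\end{Definition}

This is Kendall's distance, taken up to order reversal and permutation. It satisfies the triangle inequality and is unchanged by continuous invertible transformations of the individual components. Our upper bound will also hold for the squared error after affine alignment.

\subsection{Gaussian Processes and \texorpdfstring{$t$}{t}-Processes}

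Let $g$ be a centered stationary Gaussian process on $\R^d$ with continuous paths and kernel $\kappa(h)=\E[g_lg_{l+h}]$, where $\kappa(0)=1$. We write $\gamma=1-\kappa$. If $\gamma(h)$ is of order $|h|^{2H}$ near zero, with $0<H<1$, then $H$ is called the Hurst exponent. The paths are then H\"older continuous of every order below $H$, and not differentiable. Standard examples are $\exp(-|h|^{2H})$ and the Mat\'ern kernel of smoothness $H$, whose spectral density is proportional to $(1+|\omega|^2)^{-H-d/2}$.

A $t$-process with $\nu$ degrees of freedom is $\sigma g$, where $\sigma=\tau^{-1/2}$ and $\tau\sim\mathrm{Gamma}(\nu/2,\nu/2)$ is independent of $g$. The value $\nu=\infty$ stands for $\sigma=1$.

\section{MODEL DEFINITION}\label{sec:model}

We use the generative model of \citet{Halva24}. The components $s^{(i)}=\sigma_ig^{(i)}$, $i=1,\dots,N$, are independent $t$-processes with kernels $\kappa_i$ and degrees of freedom $\nu_i\in[1,\infty]$. The observations are
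\begin{equation}
x_l=f(s_l)+\varepsilon_l\in\R^M,\qquad M\ge N .
\end{equation}
An \emph{image with $m$ pixels} is one realization, observed at the centers of $m$ equal subcubes of $\Lbb$.

Fix $d\ge1$, $H\in(0,1)$ and $\beta\in(1,3]$, and put $\alpha=\min(\beta-1,1)$. Let $\zeta>0$ be a sufficiently small constant, depending only on $(d,H,\beta)$, which is determined in the proofs. A single number $B\ge\max(M,2)$ bounds the remaining constants of the problem. Vector norms are Euclidean, and other norms are operator norms unless indicated. We always assume the following.

\begin{itemize}
\item[(C1)] \emph{Roughness.} There are $H_i\in[H-\zeta,H+\zeta]$ such that, for $0<|h|\le\sqrt d$, the kernel $\kappa_i$ is nonnegative and twice continuously differentiable, and
\[
\gamma_i(h)\ge B^{-1}|h|^{2H_i},\qquad \|\nabla^p\gamma_i(h)\|\le B|h|^{2H_i-p}\quad(p=0,1,2).
\]
\item[(C2)] \emph{Mixing.} The Jacobian $J$ of $f$ has all $N$ singular values in $[1/B,B]$ at every point, and is $\alpha$-H\"older with constant $B$. If $\beta>2$, the derivative of $J$ is also $(\beta-2)$-H\"older with constant $B$. We call this class of mixing functions $\Fcal$.
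\item[(C3)] \emph{Noise.} The $\varepsilon_l$ are i.i.d., independent of the components, and $\Pb(|\varepsilon_l|>B)\le1/4$.
\end{itemize}

The upper bound needs one more assumption. It is a quantitative, short-lag version of the distinct-kernel condition of \citet{Halva24}.

\begin{itemize}
\item[(D)] \emph{Local distinctness.} There are $v,v'\in\R^d$, with lengths in $[1/B,1]$, such that for each $0<\delta\le1/B$ the $N$ ratios $r_i(\delta)=\gamma_i(\delta v')/\gamma_i(\delta v)$ differ pairwise by at least $1/B$.
\end{itemize}

For example, take $d=2$ and $\kappa_i(h)=\exp(-|A_ih|^{2H})$ with $A_i=\diag(1,1+i/N)$. The horizontal and vertical unit vectors give $r_i(\delta)=(1+i/N)^{2H}+O(\delta^{2H})$, so (C1) and (D) hold with $B$ polynomial in $N$. Isotropic Mat\'ern components, including time series, satisfy (D) for large $B$ when their exponents $H_i$ are distinct, since $v'=v/2$ gives $r_i(\delta)\to4^{-H_i}$.

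\section{LEARNABILITY}\label{sec:results}

In this section $C$ and $N_0$ depend only on $(d,H,\beta)$. The proofs are in Appendices~\ref{apx:A} and~\ref{apx:B}.

\begin{Theorem}[Polynomial recovery from one image]\label{theo:upper}
Assume (C1)--(C3), (D) and $d+2\beta H>2$. Let $0<\eta<1/2$. Given $(d,H,\beta,N,B,v,v',\eta)$ and one image with $m\ge(B/\eta)^C$ pixels, Algorithm~\ref{alg:main} runs in time polynomial in $m$ and returns $\hat s:\Lbb\to\R^N$ with the following property. With probability at least $1-\eta$, there are a permutation $\pi$ and numbers $c_i\ne0$, $c_i'$ such that
\begin{equation}\label{eq:l2}
\sum_{i=1}^N\int_\Lbb\big(c_i\hat s^{(\pi(i))}_l+c_i'-s_l^{(i)}\big)^2\,\mathrm dl\le\eta^2 .
\end{equation}
Moreover, $\Pb\big(\Lcal(s,\hat s)>\eta\big)\le\eta$.
\end{Theorem}

The mixing function, the kernels, the degrees of freedom and the noise law are all unknown. The dimensions $N$ and $M$ enter only through $B$, and not through the exponent. The theorem does not require $f$ to be injective. The non-ergodicity of the $t$-process is no obstacle either, since the scales $\sigma_i$ are absorbed into the $c_i$.

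For the lower bounds we give the estimator much more information. It knows the kernels, the degrees of freedom and all the scales $\sigma_i$. It sees $n$ independent realizations, without noise and at every point of their domain. It only has to estimate the components of the first realization on $\Lbb$. The bounds therefore also apply to noisy data at any resolution.

\begin{Theorem}[Curse of dimensionality for rough time series]\label{theo:time}
Let $d=1$, $2\beta H<1$ and $N\ge N_0$. Assume (C1), and that each $\kappa_i$ has a spectral density bounded below by a positive multiple of some power of $(1+|\omega|)^{-1}$. Then there is $c>0$ such that the following holds for all integers $n,T\ge1$. For every estimator $\hat s$ that observes both $f(s_l)$ and $J(s_l)$ at all $l\in[0,T]$ in $n$ independent realizations, there is an injective $f\in\Fcal$ for which
\[
\Pb\Big(\Lcal(s,\hat s)\ge c\,(nT)^{-C/N}\Big)\ge\frac13 .
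\]
\end{Theorem}

This applies in particular to kernels that satisfy (D). For $\beta=2$ it covers Mat\'ern time series whose spectra decay like $|\omega|^{-p}$ with $1<p<3/2$, a range adjacent to pink noise. Images with the same Hurst exponents are covered by Theorem~\ref{theo:upper} whenever (D) holds.

\begin{Theorem}[Curse of dimensionality for equal kernels]\label{theo:equal}
Let $d\ge1$ and $N\ge N_0$, and assume (C1). Suppose that $\kappa_1=\kappa_2$ or, more generally, that the laws of $g^{(1)}$ and $c_0g^{(2)}$ on $\Lbb$ are mutually absolutely continuous for some $c_0>0$. Then there is $c>0$ such that the following holds for all $n\ge1$. For every estimator $\hat s$ that observes $f(s_l)$ at all $l\in\Lbb$ in $n$ independent realizations, there is an injective, infinitely differentiable $f\in\Fcal$ for which
\[
\Pb\Big(\Lcal(s,\hat s)\ge c\,n^{-C/N}\Big)\ge\frac13 .
\]
\end{Theorem}

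In both lower bounds, $c$ may depend on $N$ and on the other fixed features of the model, but not on $n$ or $T$. Accuracy $\eta$ therefore requires an amount of data of order at least $\eta^{-N/C}$ as $\eta\to0$. No polynomial in $N$, $B$ and $1/\eta$ bounds this for all $N$.

For the standard kernels of spatial statistics, the three theorems fit together. Let $\kappa_i(h)$ be the Mat\'ern kernel of smoothness $H_i$ evaluated at $A_ih$, where $A_i$ is an invertible matrix describing range and anisotropy. Call components $i\ne j$ \emph{alike} if $H_i=H_j$ and $A_i\tran A_i$ is proportional to $A_j\tran A_j$.

\begin{Corollary}[Dichotomy for Mat\'ern components]\label{cor:matern}
Let $d\le3$, $d+2\beta H\ne2$, $N\ge N_0$ and $|H_i-H|\le\zeta$ for all $i$. Let $B$ be large enough, depending on the kernels.
\begin{enumerate}
\item If $d+2\beta H>2$ and no two components are alike, then one noisy image with $m$ pixels gives $\Lcal=O(m^{-1/C})$ with probability tending to one, uniformly over $\Fcal$.
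\item Otherwise, every estimator based on $n$ images, at any resolution, has $\Lcal\ge c\,n^{-C/N}$ with probability at least $1/3$ for some $f\in\Fcal$.
\end{enumerate}
\end{Corollary}

\section{LEARNING AND INFERENCE}

Write $y_l=f(s_l)$ and $J_l=J(s_l)$, and let $J_l^+$ be the pseudo-inverse. Near a location $a$, the increments of $y$ are almost a linear mixture of the increments of $s$, with mixing matrix $J_a$. Under (D), two local covariance matrices determine $J_a^+$ up to the order and scale of its rows. By stationarity, these indeterminacies can be made the same at all locations. It then remains to integrate the relation $\mathrm ds=J^+\mathrm dy$.

Algorithm~\ref{alg:main} does this on a coarse grid. Divide $\Lbb$ into $K^d$ equal \emph{cells}, call their centers \emph{nodes}, and join adjacent nodes by oriented \emph{edges}. The tuning parameters $\omega,K,k,w,\delta,q$ are fixed powers of $B/\eta$, rounded where necessary, and are chosen in the appendices. Running times count real arithmetic operations.

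\begin{algorithm}[t]
\caption{Recover the components of one image}\label{alg:main}
\begin{enumerate}
\item \textbf{Denoise.} Divide $\Lbb$ into $q^d$ equal blocks. For each channel $j$, let $\Phi_j(l)$ be the average of $\exp(\mathrm i\omega x_{l',j})$ over the pixels $l'$ in the block containing $l$. Set $\hat y_{l,j}=\omega^{-1}\Arg(\Phi_j(l)/\Phi_j(0))$.
\item \textbf{Form local covariances.} For each node $a$, put $a_j=a+(jw/k,0,\dots,0)$ and
\[
\hat C_a=\frac1{k\delta^{2H}}\sum_{j=1}^k(\hat y_{a_j+\delta v}-\hat y_{a_j})(\hat y_{a_j+\delta v}-\hat y_{a_j})\tran .
\]
Define $\hat C'_a$ in the same way with $v'$.
\item \textbf{Unmix locally.} Let $\hat W_a$ be the inverse square root of $\hat C_a$ on its $N$ leading eigenvectors, and zero on their complement. Let $\hat O_a$ hold the $N$ leading unit eigenvectors of $\hat W_a\hat C'_a\hat W_a$, sorted by eigenvalue. Set $\hat G_a=\hat O_a\tran\hat W_a$. Along a spanning tree of the nodes, flip the signs of rows so that corresponding rows at adjacent nodes have nonnegative inner products.
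\item \textbf{Integrate.} For each edge $e=(a,b)$, set $\hat I_e=\frac12(\hat G_a+\hat G_b)(\hat y_b-\hat y_a)$. For two nodes on a common grid line, estimate their difference by $\sum_e\theta_e\hat I_e$, where $\theta$ is the unit flow of least Euclidean norm between them. The flow is taken in an axis-parallel $K\times K$ subgrid containing the line, or in the line itself if $d=1$. Fix a node $o$. For each node $b$, go from $o$ to $b$ one coordinate at a time, add up these differences, and let $\hat s$ take that value on the cell of $b$.
\end{enumerate}
\end{algorithm}

The main difficulty is the last step. Even with exact Jacobians, the trapezoid rule makes the error
\begin{equation}\label{eq:F}
F_e=\tfrac12(J_a^++J_b^+)(y_b-y_a)-(s_b-s_a)
\end{equation}
on the edge $e=(a,b)$. This error has size $K^{-\beta H}$, and a path across the domain has about $K$ edges. Adding absolute errors is therefore useless when $\beta H\le1$, and refining the grid does not help.

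However, $F_e$ changes sign when $s_a$ and $s_b$ are exchanged. We show that this symmetry alone forces the correlation between errors $j$ steps apart to decay like $j^{2H-2}$, whatever $f$ is, although the values of the field at the two edges may be almost perfectly correlated (Lemma~\ref{lem:decor}). The mean squared error of a flow is then controlled by its squared norm, which is an effective resistance. This is of order $K$ on a line and at most of order $\log K$ in a plane. Up to logarithms and polynomial constants, the resulting mean squared errors are at most
\[
K^{1-2\beta H}+K^{-2(\beta-1)H}\quad(d=1),\qquad\qquad K^{-2(\beta-1)H}\quad(d\ge2).
\]
These bounds tend to zero exactly under \eqref{eq:threshold}.

The proof of Theorem~\ref{theo:time} shows what goes wrong below the threshold. A sufficiently rough curve in a high-dimensional space carries a $C^\beta$ function whose gradient vanishes on the whole curve, but whose value changes along it. Adding this function to the mixing shifts one component and changes no observed Jacobian. The function depends on the realized curve, whereas $f$ must be chosen before the components are drawn. We therefore construct it as a small Cameron--Martin shift of a random mixing function, and this is where $2\beta H<1$ is used.

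\section{RELATED WORK}

Our model is that of \citet{Halva24}, whose identifiability results build on \citet{Halva21}. \citet{Sipila23} treat nonlinear mixtures of nonstationary spatial fields with identifiable autoencoders, and \citet{Bachoc20} treat linear mixtures. \citet{SO23} prove identifiability and consistency for broad classes of temporal signals. The finite-sample analyses of \citet{LF22} and \citet{Jiang26} concern contrastive learning with auxiliary variables over encoder classes of bounded complexity. They rely on empirical risk minimization or on assumptions about the optimization landscape. Theorem~\ref{theo:upper} needs none of these, but uses rough components observed at high resolution.

The idea of reading the Jacobian from local covariances is due to earlier work, notably \citet{Levin08} and \citet{SC08}. \citet{Ehsan17} separate time derivatives by local linear ICA and then integrate, which is the plan that our algorithm follows. \citet{AC09} use local quadratic variations of one field to estimate a deformation of its domain. Step~3 is the two-matrix method of \citet{Tong91}; see also \citet{Belo97}. The role of effective resistance in estimation from differences with independent errors is well known \citep{BH07}. What we add is the control of dependent integration errors for arbitrarily rough fields, with polynomial dependence on $N$, and the lower bounds.

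For $d=1$, the convergence of trapezoid sums along fractional Brownian motion under low regularity was proved by \citet{MP22}, who also exploit decorrelation between distant increments. The one-dimensional case of Lemma~\ref{lem:flow} is a quantitative counterpart of their result. The value $H=1/4$ is familiar from rough path theory \citep{CQ02,CF26}. Functions that are not constant on a curve of critical points go back to \citet{Whitney35}, and Lemma~\ref{lem:whitney} is a Sobolev version of that idea. The equivalence of Mat\'ern measures used in Corollary~\ref{cor:matern} is due to \citet{Zhang04}.

\paragraph{Limitations}
We recover the components of the observed image, not a demixing function for unseen data, and the affine indeterminacies may differ between images. The exponent in Theorem~\ref{theo:upper} is large and has not been optimized, so the theorem makes no claim about small images. The Hurst exponents must lie in a narrow band, and smooth kernels are excluded, including the squared-exponential kernel used in the experiments of \citet{Halva24}. The lower bounds are worst-case statements over $\Fcal$ and need not hold for a fixed network architecture. We leave open the boundary $d=1$, $2\beta H=1$, and, under \eqref{eq:threshold}, kernels that satisfy neither (D) nor the hypothesis of Theorem~\ref{theo:equal}.

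\section{CONCLUSION}

For rough Gaussian and $t$-process components of similar regularity with locally distinct kernels, nonlinear ICA on an image can be solved with polynomial resources for every well-conditioned $C^\beta$ mixing function. For time series this remains true above a sharp roughness threshold, and it fails below. It also fails in every dimension if two kernels coincide. Models that are all identifiable can thus need very different amounts of data, and the dimension of the index set is one of the deciding factors.

\begin{thebibliography}{99}\small

\bibitem[Anderes and Chatterjee(2009)]{AC09}
Anderes, E. and Chatterjee, S. (2009). Consistent estimates of deformed isotropic Gaussian random fields on the plane. \emph{Annals of Statistics}, 37.

\bibitem[Bachoc et~al.(2020)]{Bachoc20}
Bachoc, F., Genton, M.~G., Nordhausen, K., Ruiz-Gazen, A., and Virta, J. (2020). Spatial blind source separation. \emph{Biometrika}, 107.

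\bibitem[Barooah and Hespanha(2007)]{BH07}
Barooah, P. and Hespanha, J.~P. (2007). Estimation on graphs from relative measurements. \emph{IEEE Control Systems Magazine}, 27.

\bibitem[Belouchrani et~al.(1997)]{Belo97}
Belouchrani, A., Abed-Meraim, K., Cardoso, J.-F., and Moulines, E. (1997). A blind source separation technique using second-order statistics. \emph{IEEE Transactions on Signal Processing}, 45.

\bibitem[Chevyrev and Ferrucci(2026)]{CF26}
Chevyrev, I. and Ferrucci, E. (2026). Locality of rough path lifts. arXiv:2606.21049.

\bibitem[Coutin and Qian(2002)]{CQ02}
Coutin, L. and Qian, Z. (2002). Stochastic analysis, rough path analysis and fractional Brownian motions. \emph{Probability Theory and Related Fields}, 122.

\bibitem[Ehsandoust et~al.(2017)]{Ehsan17}
Ehsandoust, B., Babaie-Zadeh, M., Rivet, B., and Jutten, C. (2017). Blind source separation in nonlinear mixtures: separability and a basic algorithm. \emph{IEEE Transactions on Signal Processing}, 65.

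\bibitem[H\"alv\"a et~al.(2021)]{Halva21}
H\"alv\"a, H., Le~Corff, S., Leh\'ericy, L., So, J., Zhu, Y., Gassiat, E., and Hyv\"arinen, A. (2021). Disentangling identifiable features from noisy data with structured nonlinear ICA. In \emph{NeurIPS}.

\bibitem[H\"alv\"a et~al.(2024)]{Halva24}
H\"alv\"a, H., So, J., Turner, R.~E., and Hyv\"arinen, A. (2024). Identifiable feature learning for spatial data with nonlinear ICA. In \emph{AISTATS}. arXiv:2311.16849.

\bibitem[Hyv\"arinen and Morioka(2017)]{HM17}
Hyv\"arinen, A. and Morioka, H. (2017). Nonlinear ICA of temporally dependent stationary sources. In \emph{AISTATS}.

\bibitem[Hyv\"arinen and Pajunen(1999)]{HP99}
Hyv\"arinen, A. and Pajunen, P. (1999). Nonlinear independent component analysis: existence and uniqueness results. \emph{Neural Networks}, 12.

\bibitem[Jiang(2026)]{Jiang26}
Jiang, Y. (2026). Finite-sample analysis of nonlinear independent component analysis: sample complexity and identifiability bounds. arXiv:2604.08850.

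\bibitem[Khemakhem et~al.(2020)]{Khem20}
Khemakhem, I., Kingma, D.~P., Monti, R.~P., and Hyv\"arinen, A. (2020). Variational autoencoders and nonlinear ICA: a unifying framework. In \emph{AISTATS}.

\bibitem[Levin(2008)]{Levin08}
Levin, D.~N. (2008). Using state space differential geometry for nonlinear blind source separation. \emph{Journal of Applied Physics}, 103.

\bibitem[Lyu and Fu(2022)]{LF22}
Lyu, Q. and Fu, X. (2022). On finite-sample identifiability of contrastive learning-based nonlinear independent component analysis. In \emph{ICML}.

\bibitem[Matsuda and Perkowski(2022)]{MP22}
Matsuda, T. and Perkowski, N. (2022). An extension of the stochastic sewing lemma and applications to fractional stochastic calculus. arXiv:2206.01686.

\bibitem[Schell and Oberhauser(2023)]{SO23}
Schell, A. and Oberhauser, H. (2023). Nonlinear independent component analysis for discrete-time and continuous-time signals. \emph{Annals of Statistics}, 51.

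\bibitem[Singer and Coifman(2008)]{SC08}
Singer, A. and Coifman, R.~R. (2008). Non-linear independent component analysis with diffusion maps. \emph{Applied and Computational Harmonic Analysis}, 25.

\bibitem[Sipil\"a et~al.(2023)]{Sipila23}
Sipil\"a, M., Nordhausen, K., and Taskinen, S. (2023). Nonlinear blind source separation exploiting spatial nonstationarity. arXiv:2311.08004.

\bibitem[Stone(1982)]{Stone82}
Stone, C.~J. (1982). Optimal global rates of convergence for nonparametric regression. \emph{Annals of Statistics}, 10.

\bibitem[Tong et~al.(1991)]{Tong91}
Tong, L., Liu, R.-W., Soon, V.~C., and Huang, Y.-F. (1991). Indeterminacy and identifiability of blind identification. \emph{IEEE Transactions on Circuits and Systems}, 38.

\bibitem[Whitney(1935)]{Whitney35}
Whitney, H. (1935). A function not constant on a connected set of critical points. \emph{Duke Mathematical Journal}, 1.

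\bibitem[Zhang(2004)]{Zhang04}
Zhang, H. (2004). Inconsistent estimation and asymptotically equal interpolations in model-based geostatistics. \emph{Journal of the American Statistical Association}, 99.

\end{thebibliography}

\appendix

\section{Appendix: Algorithm Details}\label{apx:A}

Throughout the appendices, $H_\pm=H\pm2\zeta$, and $\zeta$ is small enough that $3H/4<H_-<H_+<1$. In this appendix we assume $H_i=H$ for all $i$. That restriction is removed in Appendix~\ref{apx:upper}.

The letter $P$ denotes a power of $B/\eta$ whose exponent depends only on $(d,H,\beta)$. It may change from line to line, and it never depends on $K,k,w,\delta,q$ or $m$. Since $B/\eta\ge4$, it absorbs constants as well as powers of $N$ and $M$.

We have $\Pb(\tau_i>t)\le1/t$. Since $\nu_i\ge1$, the Chernoff bound gives $\Pb(\tau_i<t)\le(\mathrm et)^{1/2}$ for $t\le1/\mathrm e$. Hence, with probability at least $1-\eta$, all $\sigma_i$ lie in $[1/P,P]$. \emph{In this appendix we condition on such scales}, so that $s$ is Gaussian. By (C1), Kolmogorov's continuity criterion and Markov's inequality, with probability at least $1-\eta$,
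\begin{equation}\label{eq:holder}
|s_l-s_{l'}|+|y_l-y_{l'}|\le P|l-l'|^{H/2}\qquad\text{for all }l,l'\in\Lbb .
\end{equation}
The expectations in the next subsection are not conditioned on \eqref{eq:holder}.

\subsection{Integration Error}

For an edge $e=(a,b)$, put $\Delta=s_b-s_a$ and $\bar J=\int_0^1J(s_a+t\Delta)\,\mathrm dt$. Since $y_b-y_a=\bar J\Delta$ and $J^+J=I$, the error \eqref{eq:F} equals
\[
F_e=\Big[\tfrac12(J_a^+-J_b^+)(\bar J-J_a)+J_b^+\big(\bar J-\tfrac12(J_a+J_b)\big)\Big]\Delta .
\]
The formula $J^+=(J\tran J)^{-1}J\tran$ gives $\|J_a^+-J_b^+\|\le P\|J_a-J_b\|$. The first term in the bracket is thus at most $P\min(1,|\Delta|^{2\alpha})\le P|\Delta|^{\beta-1}$. The second is also at most $P|\Delta|^{\beta-1}$ by (C2); for $\beta>2$ this uses that the trapezoid rule is exact on affine functions. Therefore
\begin{equation}\label{eq:Fsize}
|F_e|\le P|\Delta|^\beta,\qquad \E|F_e|^2\le PK^{-2\beta H}.
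\end{equation}

\begin{Lemma}[Decorrelation]\label{lem:decor}
If the midpoints of the edges $e,e'$ are at distance $\varrho$, then
\[
|\E\langle F_e,F_{e'}\rangle|\le PK^{-2\beta H}(1+K\varrho)^{2H-2}.
\]
\end{Lemma}

\begin{proof}
If $K\varrho$ is at most a fixed power of $B/\eta$, this follows from \eqref{eq:Fsize} and Cauchy--Schwarz. We may therefore assume that $K\varrho$ exceeds any such power needed below.

Let $U_i$ and $V_i$ be $s_a^{(i)}+s_b^{(i)}$ and $s_b^{(i)}-s_a^{(i)}$, scaled to unit variance. By stationarity, $U$ and $V$ are independent standard Gaussian vectors in $\R^N$. We can write $F_e=\Psi(U,V)$, and \eqref{eq:F} shows that $\Psi(U,-V)=-\Psi(U,V)$. Define $U',V',\Psi'$ in the same way for $e'$. Different components are independent.

For a fixed component $i$, let $(c_{jk})_{j,k\le2}$ be the cross-covariance matrix of $(U_i,V_i)$ and $(U_i',V_i')$. Put $\mu=\varrho^{2H}/(8B)$ and $p=(K\varrho)^{H-1}$. We claim that
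\begin{equation}\label{eq:cross}
0\le c_{11}\le1-\mu,\qquad |c_{12}|,|c_{21}|\le Pp\sqrt\mu,\qquad |c_{22}|\le Pp^2 .
\end{equation}
Distances between points of $e$ and points of $e'$ lie in $[\varrho/2,2\varrho]$. By (C1), the averages of $g^{(i)}$ over the endpoints of $e$ and of $e'$ have covariance in $[0,1-2\mu]$. Their variances are at least $1-BK^{-2H}/2\ge1-\mu\ge1/2$. So $0\le c_{11}\le(1-2\mu)/(1-\mu)\le1-\mu$. By the derivative bounds in (C1), the covariance of an average on one edge with the increment on the other is at most $PK^{-1}\varrho^{2H-1}$ in absolute value. That of the two increments is at most $PK^{-2}\varrho^{2H-2}$. Increments have standard deviation at least $K^{-H}/P$, and \eqref{eq:cross} follows.

Choose $t=1/(Pp)\ge1$, the same for all components, so that $t|c_{12}|,t|c_{21}|\le\sqrt{\mu/2}$ and $t^2|c_{22}|\le1/2$. Then
\[
C_t=\begin{pmatrix}c_{11}&tc_{12}\\tc_{21}&t^2c_{22}\end{pmatrix}
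\]
has norm at most one. Indeed, for unit vectors $u,u'\in\R^2$,
\[
|u\tran C_tu'|\le(1-\mu)\frac{u_1^2+u_1'^2}2+\frac{\mu u_1^2+u_2'^2/2}2+\frac{\mu u_1'^2+u_2^2/2}2+\frac{u_2^2+u_2'^2}4=1 .
\]
Hence there are jointly Gaussian standard pairs $(U_i,\tilde V_i)$ and $(U_i',\tilde V_i')$ with cross-covariance $C_t$, independent over $i$. With further independent standard Gaussian vectors $Z,Z'$, the original joint law is realized by
\[
V=t^{-1}\tilde V+\sqrt{1-t^{-2}}\,Z,\qquad V'=t^{-1}\tilde V'+\sqrt{1-t^{-2}}\,Z' .
\]
Averaging over $Z$ multiplies the Hermite terms of degree $j$ of $\Psi(U,\cdot)$ by $t^{-j}$. There is no term of degree zero, because this function is odd. So averaging divides the $L^2$ norm by at least $t$, and likewise for $\Psi'$. Averaging over $Z,Z'$ first and then applying Cauchy--Schwarz gives
\[
|\E\langle F_e,F_{e'}\rangle|\le t^{-2}\big(\E|F_e|^2\,\E|F_{e'}|^2\big)^{1/2}\le Pp^2K^{-2\beta H}.\qedhere
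\]
\end{proof}

A unit flow from $a$ to $b$ is a vector $\theta$ such that $\sum_e\theta_e(z_{e^+}-z_{e^-})=z_b-z_a$ for every function $z$ on the nodes, where $e=(e^-,e^+)$. The flow of least norm is found by solving a linear system. Its squared norm is $(1_b-1_a)\tran L^+(1_b-1_a)$, where $L$ is the graph Laplacian.

\begin{Lemma}[Integration]\label{lem:flow}
For $K\ge2$, each flow $\theta$ used in Algorithm~\ref{alg:main} satisfies $\sum_e|\theta_e|\le PK^2$ and
\[
\E\Big|\sum_e\theta_eF_e\Big|^2\le P\log K\cdot
\begin{cases}K^{1-2\beta H}+K^{-2(\beta-1)H},&d=1,\\ K^{-2(\beta-1)H},&d\ge2.\end{cases}
\]
\end{Lemma}

\begin{proof}
The left side is at most $|\theta|^2\max_e\sum_{e'}|\E\langle F_e,F_{e'}\rangle|$, where $e,e'$ range over the subgrid used.

On a line, $|\theta|^2\le K$ and $\sum_{e'}(1+K\varrho)^{2H-2}=O\big((1+K^{2H-1})\log K\big)$.

In a $K\times K$ grid the same sum is $O(K^{2H})$. The Laplacian has an orthonormal eigenbasis of products of cosines, indexed by $j\in\{0,\dots,K-1\}^2$ and bounded by $2/K$. The eigenvalues are $4\sin^2(\pi j_1/2K)+4\sin^2(\pi j_2/2K)\ge4|j|^2/K^2$. Hence $|\theta|^2\le\sum_{j\ne0}4/|j|^2=O(\log K)$.

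Lemma~\ref{lem:decor} now gives the second claim, and Cauchy--Schwarz gives the first.
\end{proof}

\subsection{Denoising}

Choose $\omega=1/P\le1/(2B)$ so that \eqref{eq:holder} implies $\omega|y_l-y_0|\le1$ on $\Lbb$. By (C3), the number $\phi_j=\E\exp(\mathrm i\omega\varepsilon_{l,j})$ has real part at least $\frac34\cos\frac12-\frac14>0.4$. Given $s$, the mean of $\Phi_j(l)$ is $\phi_j$ times the block average of $\exp(\mathrm i\omega y_{l',j})$.

Suppose that $m\ge2^dMq^{2d+2}/\eta$. Each block then contains at least $m/(2q)^d$ pixels, so the conditional variance of $\Phi_j(l)$ is at most $(2q)^d/m$. By Chebyshev's inequality, all $Mq^d$ averages are within $1/q$ of their conditional means with probability at least $1-\eta$. Together with \eqref{eq:holder}, this gives
\[
\Phi_j(l)=\phi_j\exp(\mathrm i\omega y_{l,j})\big(1+O(Pq^{-H/2})\big).
\]
The factor $\phi_j$ cancels in the ratio $\Phi_j(l)/\Phi_j(0)$, and the true phase difference lies in $[-1,1]$. For $q\ge P$ we obtain
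\begin{equation}\label{eq:denoise}
\sup_{l\in\Lbb}|\hat y_l-(y_l-y_0)|\le Pq^{-H/2}.
\end{equation}

\subsection{Local Unmixing}

Let $w\le1/(4K)$ and $\delta\le\min(w/(2k),1/B)$, so that the points used at a node lie in its cell. Put
\[
\eta_1=K^{d/2}\big(k^{-1/2}+(\delta k/w)^{2-2H}\big)+w^{\alpha H/2}+q^{-H/2}\delta^{-H}.
\]

\begin{Lemma}\label{lem:local}
Suppose that $\eta_1+K^{-\alpha H/2}\le1/P$ for a large enough $P$. Outside an event of probability $\eta$, the bounds \eqref{eq:holder} and \eqref{eq:denoise} imply that
\[
\|\hat G_a-\Gamma J_a^+\|\le P\eta_1\qquad\text{for all nodes }a .
\]
Here $\Gamma$ does not depend on $a$, and is a permutation matrix times a diagonal matrix whose diagonal entries have modulus in $[1/P,P]$.
\end{Lemma}

\begin{proof}
The vectors $\xi_j=\delta^{-H}(s_{a_j+\delta v}-s_{a_j})$ have covariance $D=\diag(2\sigma_i^2\gamma_i(\delta v)\delta^{-2H})$. Its entries lie in $[1/P,P]$ and do not depend on $a$. For $j\ne j'$, the covariance of $\xi_j^{(i)}$ and $\xi_{j'}^{(i)}$ is a scaled second difference of $\kappa_i$ at lags of length at least $w/(2k)$. By (C1), it is at most $P(\delta k/w)^{2-2H}$ in absolute value. Isserlis' formula gives
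\[
\E\Big\|\frac1k\sum_j\xi_j\xi_j\tran-D\Big\|_F^2\le P\big(k^{-1}+(\delta k/w)^{4-4H}\big).
\]
The same holds for $v'$, with $D$ replaced by $DR$, where $R=\diag(r_i(\delta))$. By Markov's inequality, all $2K^d$ deviations are at most $P\eta_1$ with probability at least $1-\eta$. In particular $k^{-1}\sum_j|\xi_j|^2\le P$.

By (C2), \eqref{eq:holder} and \eqref{eq:denoise},
\[
\big|\delta^{-H}(\hat y_{a_j+\delta v}-\hat y_{a_j})-J_a\xi_j\big|\le Pw^{\alpha H/2}|\xi_j|+Pq^{-H/2}\delta^{-H}.
\]
With $A=J_aD^{1/2}$, Cauchy--Schwarz now yields
\[
\|\hat C_a-AA\tran\|+\|\hat C'_a-ARA\tran\|\le P\eta_1 .
\]

Let $W=((AA\tran)^+)^{1/2}$ and $O=WA$. The singular value decomposition of $A$ shows that $O$ has orthonormal columns, and that
\[
WARA\tran W=ORO\tran,\qquad O\tran W=A^+=D^{-1/2}J_a^+ .
\]
The nonzero eigenvalues of $AA\tran$ lie in $[1/P,P]$. So $W$ and $\hat W_a$ are obtained by applying one $P$-Lipschitz scalar function to $AA\tran$ and $\hat C_a$. Such a function is also $P$-Lipschitz on symmetric matrices in Frobenius norm, whence $\|\hat W_a-W\|\le P\eta_1$. The nonzero eigenvalues $r_i(\delta)$ of $ORO\tran$ lie in $[1/P,P]$ by (C1), and are $1/B$ apart by (D). By the Davis--Kahan theorem, $\hat G_a$ is within $P\eta_1$ of $\Pi D^{-1/2}J_a^+$, up to the signs of its rows. Here $\Pi$ is the permutation that sorts the $r_i(\delta)$, which is the same at all nodes.

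Finally, the rows of $D^{-1/2}J_a^+$ have length in $[1/P,P]$, and change by at most $PK^{-\alpha H/2}$ between adjacent nodes. The sign rule therefore makes the signs agree at all nodes.
\end{proof}

\section{Appendix: Proofs of Theorems}\label{apx:B}

\subsection{Proof of Theorem~\ref{theo:upper}}\label{apx:upper}

First let all $H_i=H$. On the events of Appendix~\ref{apx:A}, every edge $e=(a,b)$ satisfies
\[
|\Gamma^{-1}\hat I_e-(s_b-s_a)-F_e|\le P\eta_1 .
\]
Let $\theta^b$ be the sum of the at most $d$ flows leading from $o$ to a node $b$. For $l$ in the cell of $b$,
\[
|\Gamma^{-1}\hat s_l-(s_l-s_o)|\le\Big|\sum_e\theta^b_eF_e\Big|+PK^2\eta_1+PK^{-H/2}.
\]
Under \eqref{eq:threshold}, Lemma~\ref{lem:flow} bounds the mean square of the first term by $P$ times a negative power of $K$. Choose $K$ as a large power of $B/\eta$. By Markov's inequality, the first and third terms then have $L^2(\Lbb)$ norm at most $\eta/3$ each, with probability at least $1-\eta$. Next choose $k$, $1/w$, $1/\delta$, $q$ and the lower bound on $m$, in this order, as powers of $B/\eta$. We take them so large that the conditions of Appendix~\ref{apx:A} hold and the second term is at most $\eta/3$.

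We have excluded five events of probability at most $\eta$ each. Replacing $\eta$ by $\eta/5$ proves \eqref{eq:l2}. The algorithm consists of polynomially many averages, linear systems and symmetric eigendecompositions, all of polynomial size and needed only to inverse-polynomial accuracy.

Now let $|H_i-H|\le\zeta$. The bound \eqref{eq:holder} still holds, because $H_i\ge3H/4$. Elsewhere, the proof used (C1) only at lags of length at least $(B/\eta)^{-C_1}$, for some $C_1=C_1(d,H,\beta)$. We may assume that $4^{C_1}\ge\sqrt d$. Run the algorithm with $\tilde B=B^2/\eta$ in place of $B$. The lags used then satisfy $h_0\le|h|\le1/h_0$, where $h_0=(B/\eta)^{-2C_1}$. If $\zeta\le1/(4C_1)$, then at these lags $|h|^{2H_i}$ and $|h|^{2H}$ differ by a factor of at most $h_0^{-2\zeta}\le B/\eta$. So the inequalities of (C1) hold there with exponent $H$ and constant $\tilde B$. The other assumptions are preserved when $B$ increases, and the proof applies unchanged.

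For the rank loss, apply \eqref{eq:l2} with a smaller accuracy $\eta'$. The aligned estimate of $s^{(i)}$ errs by more than $\sqrt{\eta'}$ on a set of volume at most $\eta'$. Hence
\[
\dis(s^{(i)},\hat s^{(\pi(i))})\le2\eta'+\mathrm{vol}\big\{(l,l'):|s_l^{(i)}-s_{l'}^{(i)}|\le2\sqrt{\eta'}\big\}.
\]
Since $\E\sqrt{\tau_i}\le1$,
\begin{equation}\label{eq:density}
\text{the unconditional density of }s_l^{(i)}-s_{l'}^{(i)}\text{ is at most }\gamma_i(l-l')^{-1/2}.
\end{equation}
On $\Lbb^2$ this is at most $\sqrt B|l-l'|^{-H_i}$, which is integrable. The last volume thus has expectation $O(\sqrt{B\eta'})$. Take $\eta'$ to be a large power of $\eta/B$, sum over $i$, and use Markov's inequality. \qed

\subsection{Tools for the Lower Bounds}

From now on, $c$, $\Lambda$ and the constants implicit in $\lesssim$ may depend on all fixed features of the model, including $N$. They do not depend on $n$, $T$ or any scale parameter. The constants $C$ and $N_0$ still depend only on $(d,H,\beta)$. We take $M=N$; for larger $M$, pad $f$ with zeros. The symbol $s$ refers to the first realization.

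Both proofs draw $f$ at random, independently of the components, and use the following form of the two-point method.

\begin{Lemma}\label{lem:two}
Suppose that $\Pb(f\in\Fcal)\ge0.95$. Let $\Acal$ be a collection of some of the underlying random variables, and let $\Gcal$ be an event of probability at least $0.95$. Suppose that, for each value of $\Acal$ in a set of probability at least $0.95$, there is a transformation of the remaining variables such that:
\begin{enumerate}
\item it changes their conditional law by at most $0.1$ in total variation;
\item on $\Gcal$, it leaves the data unchanged and replaces $s$ by $\tilde s$ with $\Lcal(s,\tilde s)\ge2\epsilon$.
\end{enumerate}
Then for every estimator, some realization $f\in\Fcal$ of the random mixing function has $\Pb(\Lcal(s,\hat s)\ge\epsilon\mid f)\ge1/3$.
\end{Lemma}

\begin{proof}
Include any randomness of the estimator in $\Acal$, and let $E=\{\Lcal(s,\hat s)\ge\epsilon\}$. Fix a good value of $\Acal$. By the triangle inequality, every outcome in $\Gcal$ either lies in $E$ or is mapped into $E$. So $2\Pb(E\mid\Acal)+0.1\ge\Pb(\Gcal\mid\Acal)$. Integrating over the good values gives $\Pb(E)\ge0.4$, and hence $\Pb(E,\,f\in\Fcal)\ge0.35$.
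\end{proof}

The transformation need not depend measurably on $\Acal$, since it does not appear in the inequality that is integrated. The next lemma shows that small perturbations are detected by the rank loss.

\begin{Lemma}\label{lem:rank}
Let $I$ be a line segment in the interior of $\Lbb$. Let $b$ be either $s^{(2)}$ or a fixed smooth function that is injective on $I$. Almost surely,
\[
\liminf_{t\to0}|t|^{-2d/H_-}\dis(s^{(1)},s^{(1)}+tb)>0,
\]
and, for each $i\ge2$, $\dis(s^{(1)},\cdot)$ is bounded away from zero on some sup-norm neighborhood of $s^{(i)}$.
\end{Lemma}

\begin{proof}
Write $a=s^{(1)}$ and $\Delta a(l,l')=a_l-a_{l'}$. At each fixed point of $I$, the difference quotients of $g^{(1)}$ are Gaussian with variance tending to infinity. By Fubini's theorem, $a$ is almost surely non-differentiable at almost every point of $I$. It is therefore not monotone on $I$.

Consider the connected set of pairs $l<l'$ in $I$. Its open subsets $\{\Delta a>0\}$ and $\{\Delta a<0\}$ are nonempty, and their union is almost surely dense. Their closures must then meet. So there is a pair $p_0$ of distinct points such that $\Delta a$ takes both signs in every neighborhood of $p_0$. This pair depends only on $a$. Conditionally on $a$, the numbers $\Delta b(p_0)$ and $\Delta s^{(i)}(p_0)$, $i\ge2$, are almost surely nonzero. Choose a ball $O\subset\Lbb^2$ around $p_0$ on which each of these functions has constant sign and modulus at least some $\mu>0$.

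If $b'$ is uniformly within $\mu/3$ of $s^{(i)}$, then $\Delta b'$ has constant sign on $O$. But $\Delta a$ takes each sign on a fixed open subset of $O$. This proves the second claim.

On the concentric ball of half the radius, $\Delta a$ takes all values in an interval around zero. For small $t$, it therefore equals $-\frac12t\mu\sgn\Delta b(p_0)$ at some point $p$ of that ball. As $a$ is $H_-$-H\"older, $\Delta a$ differs from this value by less than $|t|\mu/2$ on a ball around $p$ of radius proportional to $|t|^{1/H_-}$. On this ball, which has dimension $2d$, the functions $\Delta a$ and $\Delta(a+tb)$ have opposite signs. For small $t$ they also have equal nonzero signs on a fixed open set. This proves the first claim.
\end{proof}

Let $z$ consist of the last $k$ components, where $k=N-1$ in Theorem~\ref{theo:time} and $k=N-2$ in Theorem~\ref{theo:equal}. In Theorem~\ref{theo:time}, put $Q=nT$. Call the interval $[1/4,3/4]$ of the first realization the \emph{core}. Call its times in $(1,T]$, and all times of the other realizations, \emph{remote}. In Theorem~\ref{theo:equal}, put $Q=n$, let the core be the whole first realization, and let the others be remote.

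\begin{Lemma}\label{lem:sparse}
For $N\ge N_0$ there are $\Lambda$ and $\rho=cQ^{-C/N}\le1$ such that the following hold with probability at least $0.99$. In the first realization,
\begin{equation}\label{eq:biholder}
|z_l|\le\Lambda,\qquad\Lambda^{-1}|l-l'|^{H_+}\le|z_l-z_{l'}|\le\Lambda|l-l'|^{H_-}\qquad(l,l'\in\Lbb).
\end{equation}
Moreover, all values of $z$ on the core are at distance at least $\rho$ from all remote values.
\end{Lemma}

\begin{proof}
The upper bounds in \eqref{eq:biholder} hold with probability as close to one as we wish, by Kolmogorov's criterion.

Let $X$ be a set of pairs of locations taken from two unit cubes, in the same or in different realizations. Suppose that $z_l-z_{l'}$ has density at most $A$ for each $(l,l')\in X$. For $r\le1\le L$, choose an $(r/L)^{1/H_-}$-net inside $X$. A union bound gives
\begin{equation}\label{eq:net}
\Pb\Big(z\text{ has $H_-$-H\"older constant}\le L\text{ on both cubes},\ \inf_X|z_l-z_{l'}|<r\Big)\lesssim(L/r)^{2d/H_-}Ar^k .
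\end{equation}

Apply this to the pairs in $\Lbb$ with $2^{-j-1}\le|l-l'|/\sqrt d\le2^{-j}$, with $r=\epsilon2^{-jH_+}$ and constant $L$. By \eqref{eq:density}, $A\lesssim2^{jk(H+\zeta)}$. The right side of \eqref{eq:net} is then $\lesssim\epsilon^{k-2d/H_-}2^{j(2dH_+/H_--k\zeta)}$. For large $N_0$, the sum over $j\ge0$ is finite and tends to zero with $\epsilon$. This proves the lower bound in \eqref{eq:biholder}.

For a core location and a remote one, $A\lesssim1$. In different realizations this holds because the marginal densities are bounded. In the same realization it follows from \eqref{eq:density}, since the spectral lower bound gives $\gamma_i(h)\gtrsim\int_{-1}^1(1-\cos h\omega)\,\mathrm d\omega\gtrsim1$ for $|h|\ge1/4$. The H\"older constant of $z$ on a unit cube has a finite moment of order $1/2$, because $\nu_i\ge1$. With probability as close to one as we wish, it is therefore $\lesssim Q^2$ on all $Q$ cubes. Summing \eqref{eq:net} over the cubes bounds the remaining probability of a distance below $\rho$ by a constant times $Q^{1+4d/H_-}\rho^{k-2d/H_-}$. For large $N_0$ we have $k-2d/H_-\ge N/2$. We can thus take $C=2+8d/H_-$ and $c$ small.
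\end{proof}

\subsection{Proof of Theorem~\ref{theo:time}}

Since $\beta<1/(2H)$, for small $\zeta$ we can fix $\beta'$ with
\begin{equation}\label{eq:betaprime}
\beta<\beta'<\frac1{H_+}-\frac1{2H_-}.
\end{equation}
Let $\mathcal H$ be the $L^2$ Sobolev space of order $\beta'+k/2$ on $\R^k$. As $\beta'>1$, convergence in $\mathcal H$ implies uniform convergence of functions and of their gradients. Fix a smooth function $u$ on $\R$, supported in $[1/4,3/4]$ and strictly increasing on some subinterval.

\begin{Lemma}[A function that changes along a critical curve]\label{lem:whitney}
Let $z:[0,1]\to\R^k$ satisfy \eqref{eq:biholder}, and let $0<\rho\le1$. There is $\psi\in\mathcal H$, supported within distance $\rho/2$ of $\{z_l:1/4\le l\le3/4\}$, such that
\[
\psi(z_l)=u(l),\quad\nabla\psi(z_l)=0\quad(0\le l\le1),\qquad\|\psi\|_{\mathcal H}\lesssim\rho^{-\beta'-1/(2H_-)} .
\]
\end{Lemma}

\begin{proof}
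For $\xi\in\R^k$, let $l(\xi)$ be the least parameter of a point of the curve nearest to $\xi$, and put $U(\xi)=u(l(\xi))$. Let $r_j=2^{-j}\rho/20$. Let $\phi_j$ be a fixed smooth probability density on the unit ball, rescaled to radius $r_j$. Put $U_j=U*\phi_j$. Let $\chi_j$ be the convolution of $\phi_j$ with the indicator of the $2r_j$-neighborhood of the curve. Then $\chi_j$ equals one within distance $r_j$ of the curve and vanishes beyond distance $3r_j$. Define
\[
\psi=\sum_{j\ge0}\psi_j,\qquad\psi_0=\chi_0U_0,\qquad\psi_j=\chi_j(U_j-U_{j-1})\quad(j\ge1).
\]

Suppose that $\xi$ is within $3r_j$ of the curve and $|\xi'-\xi|\le2r_j$. Then $|z_{l(\xi)}-z_{l(\xi')}|\le10r_j$. The lower bound in \eqref{eq:biholder} gives $|U(\xi')-U(\xi)|\lesssim r_j^{1/H_+}$. Subtracting the constant $U(\xi)$ inside the convolution, we get
\begin{equation}\label{eq:Uj}
|U_j(\xi)-U(\xi)|\lesssim r_j^{1/H_+},\qquad\|\nabla^pU_j(\xi)\|\lesssim r_j^{1/H_+-p}\quad\text{for each fixed }p\ge1 .
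\end{equation}
For $j\ge1$ the same bounds hold for $U_{j-1}$. By the product rule, $\|\nabla^p\psi_j\|_\infty\lesssim r_j^{1/H_+-p}$ for $j\ge1$ and $p\ge0$. Also $\|\nabla^p\psi_0\|_\infty\lesssim r_0^{-p}$.

By the upper H\"older bound in \eqref{eq:biholder}, the curve is covered by $\lesssim r_j^{-1/H_-}$ balls of radius $r_j$. So the support of $\psi_j$ has volume $\lesssim r_j^{k-1/H_-}$. This bounds the Sobolev norms of integer order, and interpolation between them gives
\[
\|\psi_0\|_{\mathcal H}\lesssim r_0^{-\beta'-1/(2H_-)},\qquad\|\psi_j\|_{\mathcal H}\lesssim r_j^{1/H_+-\beta'-1/(2H_-)}\quad(j\ge1).
\]
The last exponent is positive by \eqref{eq:betaprime}. The series therefore converges in $\mathcal H$, with the stated bound.

Within distance $r_j$ of the curve, $\psi_0+\dots+\psi_j=U_j$. The curve is injective, so $U(z_l)=u(l)$. Letting $j\to\infty$ in \eqref{eq:Uj}, and using $H_+<1$, gives $\psi(z_l)=u(l)$ and $\nabla\psi(z_l)=0$.

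Finally, if $\psi_j(\xi)\ne0$, then $U(\xi')\ne0$ for some $\xi'$ with $|\xi'-\xi|\le2r_j$. Hence $l(\xi')\in[1/4,3/4]$ and $|\xi-z_{l(\xi')}|\le7r_j<\rho/2$.
\end{proof}

Let $W$ be the centered stationary Gaussian field on $\R^k$ with spectral density $(1+|\omega|^2)^{-\beta'-k/2}$. This is a Mat\'ern field. Its paths are locally H\"older smooth of every order below $\beta'$, and its Cameron--Martin space is $\mathcal H$, with an equivalent norm. Let $\chi$ be smooth, compactly supported, and equal to one on the ball of radius $\Lambda+1$. Set
\[
f(s^{(1)},z)=\big(s^{(1)}+\lambda\chi(z)W(z),\ z\big).
\]
This map is injective. For a small enough constant $\lambda>0$, it belongs to $\Fcal$ with probability at least $0.95$.

Let $\Acal$ contain all the variables except $W$ and the process $g^{(1)}$ of the first realization. Call its value good if $\tau_1\le100$ in the first realization and the conclusions of Lemma~\ref{lem:sparse} hold. This has probability at least $0.98$. For a good value, take $\psi$ from Lemma~\ref{lem:whitney}, and transform
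\[
W\mapsto W+t\psi/\lambda,\qquad s^{(1)}\mapsto s^{(1)}-tu\quad\text{in the first realization}.
\]
Note that $\chi\psi=\psi$. For $l\in[0,1]$ in the first realization, $f(s_l)$ is unchanged because $\psi(z_l)=u(l)$. The Jacobian is unchanged because $\nabla\psi(z_l)=0$. At remote locations the components are unchanged, and $\psi$ vanishes in a neighborhood of $z_l$. So all the data are unchanged.

Given $\Acal$, the transformation is a shift of a Gaussian measure. Its total variation cost is at most half the Cameron--Martin norm of the shift. The squared norm of $u$ for the process $s^{(1)}$ is $\lesssim\tau_1\int|\hat u(\omega)|^2/p_1(\omega)\,\mathrm d\omega$, where $p_1$ is the spectral density of $\kappa_1$. This is finite, since $\hat u$ decays faster than any power. The cost is thus $\lesssim t\rho^{-\beta'-1/(2H_-)}$, which is at most $0.1$ for $t=c\rho^{\beta'+1/(2H_-)}$ with $c$ small.

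We always have $\Lcal(s,\tilde s)\ge\min_i\dis(s^{(1)},\tilde s^{(i)})$. By Lemma~\ref{lem:rank} with $b=u$, there are constants $c',t_0>0$ such that the event $\Gcal=\{\Lcal(s,\tilde s)\ge2c't^{2/H_-}\}$ has probability at least $0.95$ whenever $0<t\le t_0$. Decrease $c$ so that $t\le t_0$. Since $\rho$ is a constant times $Q^{-C/N}$, Lemma~\ref{lem:two} gives the theorem, with a new exponent $C$. \qed

\subsection{Proof of Theorem~\ref{theo:equal}}

Write $p=(s^{(1)},s^{(2)})$, so that $s=(p,z)$. Choose a constant $L$ with $\Pb(\sup_\Lbb|p_l|\le L)\ge0.99$. Let $\chi$ be a smooth compactly supported function on $\R^2$ that equals one on the ball of radius $2L$. Let $\phi$ be smooth and supported in $[-1,1]^k$, with $\sum_{j\in\mathbb Z^k}\phi(\cdot-j)=1$. With $\rho$ from Lemma~\ref{lem:sparse}, put $r=\rho/(3\sqrt k)$.

Let $E_j$, $j\in\mathbb Z^k$, be independent $2\times2$ matrices with independent entries uniform on $[-\lambda r^\beta,\lambda r^\beta]$. Set
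\[
E(z)=\sum_j\phi(z/r-j)E_j,\qquad f(p,z)=\big(p+\chi(p)E(z)p,\ z\big).
\]
The derivatives of $E$ of order $i\le3$ are $\lesssim\lambda r^{\beta-i}$. By interpolation, $f$ differs from the identity by $\lesssim\lambda$ in the H\"older norm of order $\beta$. For a small constant $\lambda$, it is always a smooth diffeomorphism in $\Fcal$.

Let $\Acal$ contain all the variables except the $E_j$ and the processes $g^{(1)},g^{(2)}$ of the first realization. Call its value good if the conclusions of Lemma~\ref{lem:sparse} hold and the scales $\sigma_1,\sigma_2$ of the first realization lie in a fixed compact subset of $(0,\infty)$. Choose this subset so that good values have probability at least $0.95$. Fix a good value.

Call $j$ \emph{active} if the support of $\phi(\cdot/r-j)$ meets the range of $z$ in the first realization. By \eqref{eq:biholder}, there are $\lesssim r^{-d/H_-}$ active indices. Their supports have diameter less than $\rho$, so they contain no remote value of $z$. Put
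\[
\Sigma=\diag(\sigma_1,\sigma_2/c_0),\qquad R_t=\begin{pmatrix}\cos t&\sin t\\-\sin t&\cos t\end{pmatrix},\qquad S_t=\Sigma R_t\Sigma^{-1}.
\]
Then $\det S_t=1$ and $\|S_t^{\pm1}-I\|\lesssim t$. Transform
\[
p\mapsto S_tp\quad\text{in the first realization},\qquad I+E_j\mapsto(I+E_j)S_t^{-1}\quad\text{for active }j .
\]
The data of the other realizations are unchanged. In the first realization, $I+E(z_l)$ becomes $(I+E(z_l))S_t^{-1}$. If $\sup|p_l|\le L$ and $t$ is small, then $\chi=1$ at both $p_l$ and $S_tp_l$, so those data are unchanged too.

We bound the change in law separately for the matrices and for the processes, which are conditionally independent. The map applied to an active $E_j$ is affine and preserves volume, and it moves each point of the cube $[-\lambda r^\beta,\lambda r^\beta]^4$ by $\lesssim t$. It therefore changes the uniform law by $\lesssim tr^{-\beta}$ in total variation. The total over active indices is at most $0.05$ for $t=cr^{\beta+d/H_-}$ with $c$ small.

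The pair $(g^{(1)},c_0g^{(2)})=\Sigma^{-1}p$ is rotated by $R_t$. Let $\mu$ be the law of $g^{(1)}$ on $C(\Lbb)$. By hypothesis, the pair has a density $\varphi$ with respect to $\mu\otimes\mu$, and this product measure is invariant under $R_t$. We have $\|\varphi\circ R_t-\varphi\|_{L^1(\mu\otimes\mu)}\to0$ as $t\to0$. Indeed, this holds for bounded continuous functions by dominated convergence, and these are dense in $L^1$. So the law of the pair changes by at most $0.05$ once $t$ is below a constant, which we ensure by decreasing $c$.

The new first component is $(\cos t)(s^{(1)}+t's^{(2)})$, where $t'=(c_0\sigma_1/\sigma_2)\tan t$. The new second component tends uniformly to $s^{(2)}$ as $t\to0$, and the others are unchanged. By Lemma~\ref{lem:rank} with $b=s^{(2)}$, there is $c'>0$ such that the event
\[
\Gcal=\Big\{\sup_\Lbb|p_l|\le L,\ \ \Lcal(s,\tilde s)\ge2c't^{2d/H_-}\Big\}
\]
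has probability at least $0.95$ for all small $t$. Since $t$ is a constant times a fixed power of $n^{-1/N}$, Lemma~\ref{lem:two} completes the proof. \qed

\subsection{Proof of Corollary~\ref{cor:matern}}

As a function of the radius $r$, the Mat\'ern kernel of smoothness $H_i\in(0,1)$ is positive and strictly decreasing. It has the form $G_1(r^2)-r^{2H_i}G_2(r^2)$, where $G_1,G_2$ are entire, $G_1(0)=1$ and $G_2(0)>0$. Hence (C1) holds for large $B$, and
\[
r_i(\delta)\longrightarrow\big(|A_iv'|/|A_iv|\big)^{2H_i}\qquad\text{as }\delta\to0 .
\]
These limits are real-analytic functions of the nonzero vectors $v,v'$, taken positive if $d=1$. Suppose that two of them, say for $i$ and $j$, coincide identically. The choice $v'=v/2$ gives $H_i=H_j$. Then $|A_iv|/|A_jv|$ is constant, so the two components are alike. If no two components are alike, the limits are therefore distinct for almost every $(v,v')$, and (D) holds for large $B$. Part~1 follows from Theorem~\ref{theo:upper} with $\eta=Bm^{-1/C}$.

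If $d+2\beta H<2$, then $d=1$, and Part~2 follows from Theorem~\ref{theo:time} with $T=1$. Suppose finally that two components are alike. A linear change of coordinates makes both kernels isotropic, with the same smoothness $H_i$. We use Theorem~2 of \citet{Zhang04}: on a bounded domain in dimension at most three, two centered isotropic Mat\'ern measures of smoothness $H_i$ are equivalent if they have the same value of $\text{variance}\times\text{range}^{-2H_i}$. A suitable $c_0$ makes these values agree, so Theorem~\ref{theo:equal} applies after relabeling. \qed

\end{document}
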